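\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Lag}{\mathcal L}

\title{Exact Monotone Closure and the Maximum-Principle Horizon\\
in Coarse Upwind Finite-Volume Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider first-order upwind advection with forward Euler time stepping and
Courant number $0<\lambda<1$, on a uniform periodic grid of $P\ge2$ parents with
$r\ge2$ fine cells each. It is known that $r$ consecutive vectors of parent
averages determine all later ones. We ask how many are needed to \emph{bound}
all later ones. This number $M_+$ is also the least depth of an exact
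order-preserving closure, linear or not. Unlike the algebraic depth, it grows
with the total number $N=Pr$ of fine cells. Always $M_+\ge N-1$. Equality holds
on every grid when $\lambda\ge4/5$, with an explicit convex closure, and for each
$\lambda>1/2$ once $P$ is large enough. In general,
$M_+=\tau N+O(\lambda^{-1}r\log P)$ with an absolute implied constant, where
$\tau=1$ for $\lambda\ge1/2$ and $\tau>1$ solves
$\tau^\tau/(\tau-1)^{\tau-1}=(1-\lambda)/\lambda$ for $\lambda<1/2$. For many
parents and small time steps, the required history thus approaches the fraction
$1/e$ of a full passage through the domain. These are exact-arithmetic
statements: the overshoot at the next step decays exponentially with the length
of the observed history.
\end{abstract}

\section{Introduction}

The upwind finite-volume scheme replaces each cell value by a convex combination
of old values. Its maximum principle, its comparison principle, and its entropy
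inequalities all come from this fact \cite{CM}. When only averages over groups of
cells are retained, one would like the coarse model to have the same structure.

Polemitis, Christakis, and Drikakis \cite{PCD} determined the information needed
to predict such averages exactly. For $P$ parents with $r$ children each, they
showed that the parent averages satisfy a recurrence of depth $r$, and that no
shorter history suffices. For Courant numbers $\lambda<1$, their recurrence has
coefficients of both signs. When $P=r=2$ and $\lambda=1/2$, it reads
\[
 y_{K,n+2}=y_{K,n+1}-\tfrac14y_{K,n}+\tfrac14y_{K-1,n},
\]
where $y_{K,n}$ is the average of parent $K$ at step $n$. The negative
coefficient cannot be avoided. The fine state $(-2,4\mid0,0)$ produces the
averages
\[
 (1,0),\qquad(0,1),\qquad(-\tfrac14,\tfrac54),
\]
which leave the range of the first two observations. One more observation
removes the defect, because every history on this grid also satisfies
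\[
 y_{K,n+3}=\tfrac12y_{K,n+2}+\tfrac18y_{K,n}+\tfrac38y_{K-1,n}.
\]

This raises the question studied here. \emph{For how many steps must the parent
averages be observed before their future is confined to the observed range?} We
call this number the monotone depth $M_+$. The recurrence of \cite{PCD} couples
only neighboring parents, so one might expect $M_+$ to be independent of $P$. It
is in fact asymptotically proportional to $P$.

\subsection{Contributions}

Let $P,r\ge2$, $N=Pr$, and $0<\lambda<1$. There are five results.
\begin{enumerate}
\item The depth $M_+$ is the least depth of an exact convex closure. Allowing
nonlinear order-preserving or maximum-norm nonexpansive closures does not reduce
it (Proposition~\ref{prop:equiv}).

\item On every grid $M_+\ge N-1$. Equality holds for $\lambda\ge4/5$, where we
give the closure explicitly, and for $\lambda\ge1/2$ when $r=2$
(Theorem~\ref{thm:exact}).

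\item With an absolute constant $C$ and the function $\tau=\tau(\lambda)$ of
\eqref{eq:tau},
\[
 |M_+-\tau N|\le C\lambda^{-1}r\log P
\]
(Theorem~\ref{thm:law}). Here $\tau>1$ precisely when $\lambda<1/2$, and
$\lambda\tau\to1/e$ as $\lambda\to0$.

\item The exact value $N-1$ holds for all $r$ when $P\ge1100$ and
$\lambda\ge\frac12+5P^{-1}\log P$ (Theorem~\ref{thm:critical}). Hence $1/2$ is
the critical Courant number for this formula as $P\to\infty$.

\item Conservation cannot be dispensed with. The interface fluxes obey the same
recurrence as the averages, but they have no finite monotone depth when $r$ is
even and $\lambda<1/2$ (Proposition~\ref{prop:gauge}).
\end{enumerate}

\subsection{Relation to closure theory, positive systems, and branching processes}

The closest work is \cite{PCD}, whose rank formula and recurrence we use. Its
sequel \cite{PCD2} treats one-step closure for multistage methods and entropy
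accounting. Liu and Xiu \cite{LX} describe minimal-order closures for
observables of general linear systems. Those closures carry no sign constraint.
Nonnegative multistep formulas are classical as time integrators \cite{GST},
where they need only be consistent to a given order. Ours must reproduce a finer
scheme exactly.

In control theory, $M_+$ corresponds to the index at which a maximal output
admissible set is determined. Gilbert and Tan \cite{GT} proved that such indices
are finite for stable observable systems under bounded constraints with the
origin in their interior. Their argument waits for the state to decay, which in
our setting takes on the order of $N^2/[\lambda(1-\lambda)]$ steps.
Recurrences with nonnegative coefficients are studied in \cite{RR} and in the
theory of positive realization \cite{BF}. A convex closure of depth $M$ defines a
stochastic matrix of order $PM$ with eigenvalue $1-\lambda+\lambda e^{2\pi i/N}$,
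and the eigenvalue bound of Dmitriev and Dynkin \cite{DD} then gives only
$M\ge r$. We know of no earlier determination of the order of $M_+$.

Several tools are borrowed. Proposition~\ref{prop:equiv} is an application of
Farkas' lemma. Keeping only paths that stay below a line, and counting them by
cyclic rotation \cite{DM}, is standard for branching random walks, and $\tau$ has
the form of Kingman's first-birth constant \cite{Kingman}.
Lemma~\ref{lem:hahn} is a discrete version of Bernstein's principle that signs of
derivatives control their size \cite{Boas}. Its test functions are the weights of
the Hahn polynomials.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the monotone depth, and Section~\ref{sec:rep}
splits each average into an inflow term and a transient.
Section~\ref{sec:exact} gives the lower bound and the explicit closure.
Section~\ref{sec:law} proves the growth law, and Section~\ref{sec:critical}
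extends the exact value toward $\lambda=1/2$. Section~\ref{sec:gauge} treats the
flux gauge. Sections~\ref{sec:disc} and~\ref{sec:conc} contain the discussion and
conclusions.

\section{Periodic upwind hierarchy and monotone closure}\label{sec:setup}

Throughout, $P,r\ge2$ and $N=Pr$. Fine indices are taken modulo $N$ and parent
indices modulo $P$. For $x\in\R^N$, put
\[
 (Sx)_i=x_{i-1},\qquad A_\lambda=(1-\lambda)I+\lambda S,\qquad
 (Rx)_K=\frac1r\sum_{j=0}^{r-1}x_{Kr+j}.
\]
A \emph{history} is a sequence $y_n=RA_\lambda^nx$, $n\ge0$, with entries
$y_{K,n}$. Its \emph{mass} $m=\sum_Ky_{K,n}$ does not depend on $n$. Vector
inequalities are entrywise, time intervals consist of integers, and $C$ denotes
an absolute constant that may change between occurrences.

We use two facts from Theorem~1 of \cite{PCD} and its proof, valid for
$0<\lambda\le1$. First, the map $x\mapsto(y_0,\dots,y_L)$ has rank
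\begin{equation}\label{eq:rank}
 P+(P-1)\min\{L,r-1\}.
\end{equation}
Second, if $E$ is the forward shift in $n$, then
\begin{equation}\label{eq:rec}
 \bigl(E-(1-\lambda)\bigr)^ry_{K,n}=\lambda^ry_{K-1,n}.
\end{equation}

Call a depth $M\ge1$ \emph{admissible} if every history with
$y_0,\dots,y_{M-1}\ge0$ has $y_M\ge0$. If $M$ is admissible, so is $M+1$. The
\emph{monotone depth} $M_+=M_+(P,r,\lambda)$ is the least admissible depth.

\begin{proposition}[Forms of the coarse maximum principle]\label{prop:equiv}
For $M\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ is admissible.
\item[(b)] There are $c_{k,t}\ge0$ with sum one such that every history satisfies
\[
 y_{K,n+M}=\sum_{t=0}^{M-1}\sum_{k=0}^{P-1}c_{k,t}\,y_{K-k,n+t}
 \qquad\text{for all }K\text{ and }n\ge0.
\]
\item[(c)] Every entry of every history lies between the least and the greatest
entry of $y_0,\dots,y_{M-1}$.
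\item[(d)] On some nonempty open set of fine states,
$y_M=F(y_0,\dots,y_{M-1})$ for an order-preserving map $F$.
\item[(e)] On some nonempty open set of fine states,
$y_M=F(y_0,\dots,y_{M-1})$ for a map $F$ that is nonexpansive in the maximum
norm.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (a). By Farkas' lemma, the linear functional $x\mapsto y_{0,M}$ is a
nonnegative combination of the functionals $x\mapsto y_{-k,t}$, $t<M$. The
constant state shows that the coefficients sum to one. Translation in $K$ and $n$
gives (b). Clearly (b) implies (c), (d), and (e), and (c) implies (a).

For the remaining implications, fix $x_*$ in the open set and compare it with
$x_*+\varepsilon x$, where $x$ is arbitrary and $\varepsilon>0$ is small. Under
(d), this gives (a) for the history of $x$. Under (e), it gives
$\|y_M\|_\infty\le\max_{t<M}\|y_t\|_\infty$ for every history. If the entries of
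$y_0,\dots,y_{M-1}$ lie between $0$ and $2c$, apply this to the history $y-c$ to
obtain $y_M\ge0$.
\end{proof}

By (d), restricting the fine data to a physical range such as $0\le x_i\le1$ does
not shorten a monotone closure. By (b), every convex shift-invariant functional
of $y_{n+M}$, such as total variation or a convex entropy, is at most its largest
value over the preceding $M$ steps.

For $\lambda=1$, equation \eqref{eq:rec} is itself a convex closure, and
\eqref{eq:rank} excludes any shorter one. Thus $M_+=r$. From now on
$0<\lambda<1$.

\section{Inflow, transients, and conserved mass}\label{sec:rep}

We number the parents upstream from parent $0$ and divide out the decay of an
isolated cell:
\[
 \alpha=1-\lambda,\qquad \rho=\lambda/\alpha,\qquad
 u_k(n)=\alpha^{-n}y_{-k,n}.
\]
Then $u_{k+P}=u_k$, and $k=P-1$ is the downstream neighbor of parent $0$. With
$\Delta=E-1$, the recurrence and conservation become
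\begin{equation}\label{eq:u}
 \Delta^ru_k=\rho^ru_{k+1},\qquad
 \sum_{k=0}^{P-1}u_k(n)=m\alpha^{-n}=m(1+\rho)^n.
\end{equation}

For a sequence $f$, let $\Lag f$ be the polynomial of degree less than $r$ that
agrees with $f$ on $[0,r-1]$. The discrete Taylor formula is
\begin{equation}\label{eq:taylor}
 f(n)=(\Lag f)(n)+\sum_{t=0}^{n-r}\binom{n-1-t}{r-1}\Delta^rf(t).
\end{equation}
Let $g(d)=\rho^r\binom{d-1}{r-1}$ for $d\ge r$ and $g(d)=0$ otherwise, and put
\[
 (\J f)(n)=\sum_{t\ge0}g(n-t)f(t),\qquad b_j(n)=\rho^j\binom nj .
\]
The generating function of $g$ is $(\rho z/(1-z))^r$, so $\J b_j=b_{j+r}$. Also
$\sum_jb_j(n)=\alpha^{-n}$. Equations \eqref{eq:u} and \eqref{eq:taylor} give
\begin{equation}\label{eq:rep}
 u_k=p_k+\J u_{k+1},\qquad p_k=\Lag u_k.
\end{equation}
The inflow term $\J u_{k+1}$ is a nonnegative combination of earlier upstream
values. A first loss of positivity must therefore come from a \emph{transient}
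$p_k$.

\begin{lemma}[Realizable transients]\label{lem:real}
Polynomials $p_0,\dots,p_{P-1}$ of degree less than $r$ are the transients of a
history of mass $m$ if and only if $\sum_kp_k=m\sum_{j<r}b_j$.
\end{lemma}

\begin{proof}
The condition says that each of $y_0,\dots,y_{r-1}$ has sum $m$. Windows of $r$
vectors with equal sums form a space of dimension $N-r+1$. This space contains
the range of $x\mapsto(y_0,\dots,y_{r-1})$, and by \eqref{eq:rank} it equals that
range.
\end{proof}

\begin{lemma}[Size of the transients]\label{lem:trans}
Let $s\ge1$ be an integer and $M\ge rs$. Every polynomial $p$ of degree less than
$r$ satisfies
\begin{equation}\label{eq:poly}
 \max_{0\le n\le M}|p(n)|\le\Bigl(\frac{2eM}{rs}\Bigr)^r\max_{0\le j<r}|p(js)|.
\end{equation}
If a history satisfies $0\le y_n\le1$ for $n<M$, then for all $k$ and
$0\le n\le M$,
\[
 |p_k(n)|\le\Theta:=\alpha^{-rs}\Bigl(\frac{2eM}{rs}\Bigr)^r.
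\]
\end{lemma}

\begin{proof}
Use Newton's interpolation formula at $0,s,\dots,(r-1)s$, and put $Z=M/s\ge r$.
The $j$th difference of the nodal values is at most $2^j$ times their largest
modulus, and $|\binom{n/s}{j}|\le Z^j/j!$. Since
$\sum_{j<r}(2Z)^j/j!\le(2Z/r)^re^r$, we obtain \eqref{eq:poly}.

For $n<M$, both $u_k(n)$ and $(\J u_{k+1})(n)$ lie between $0$ and $\alpha^{-n}$,
because $\J\sum_jb_j=\sum_{j\ge r}b_j$. Hence $|p_k(n)|\le\alpha^{-n}$ at the
nodes, and \eqref{eq:poly} applies.
\end{proof}

\begin{corollary}[Size of an overshoot]\label{cor:size}
Let $s=\lceil1/\lambda\rceil$ and $X=M/(rs)\ge1$. If $0\le y_n\le1$ for $n<M$,
then each entry of $y_M$ is within $(2e^2Xe^{-X})^r$ of the unit interval.
\end{corollary}

\begin{proof}
By \eqref{eq:rep}, $y_M\ge-\alpha^M\Theta$. Use $\alpha^s\le e^{-1}$, and repeat
the argument for $1-y$.
\end{proof}

Suppose that $M\ge r$ is not admissible. After a rotation of the parents, some
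history has $y_0,\dots,y_{M-1}\ge0$ and $u_0(M)<0$. Its mass is positive, since
otherwise it would vanish for $r$ steps and hence forever. Scale it so that
$m=1$, and call the result a \emph{violating history}. It satisfies
$0\le y_n\le1$ for $n<M$. If $M\ge rs$, then $u_0(M)<0$ forces
$(\J u_1)(M)\le\Theta$. Since $g$ is nondecreasing and $g(r)=\rho^r$, it follows
that
\begin{equation}\label{eq:viol}
 u_0\le2\Theta\ \text{ on }[0,M],\qquad
 u_1\le\rho^{-r}\Theta\ \text{ on }[0,M-r].
\end{equation}

\section{Exact monotone depth}\label{sec:exact}

Both lower bounds of the paper come from one family of histories. Parent $0$
receives a transient that turns negative at a chosen time. The compensating mass
is placed immediately downstream, where it has the longest way to travel before
it returns.

\begin{lemma}[Hidden deficit]\label{lem:deficit}
For integers $n_2>n_1\ge r-1$, there are a number $\delta>0$ with
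$\delta b_{r-1}(n_2)\ge1$ and a history with $y_0,\dots,y_{n_1}\ge0$ such that
\begin{equation}\label{eq:deficit}
 u_0(n_2)\le-\delta\,b_{r-1}(n_2)\frac{n_2-n_1}{n_2}
 +(1+\delta)\sum_{j\ge N-1}b_j(n_2).
\end{equation}
If the right side is negative, then $M_+\ge n_1+2$.
\end{lemma}

\begin{proof}
For $n\ge r-1$, let $f(n)=\sum_{j\le r-2}b_j(n)/b_{r-1}(n)$. Each summand is a
positive multiple of $1/[(n-j)\cdots(n-r+2)]$, so $nf(n)$ is nonincreasing. Put
$\delta=f(n_1)$. Then
$\delta b_{r-1}(n_2)\ge\delta b_{r-1}(n_1)\ge b_0=1$. By Lemma~\ref{lem:real},
there is a history with
\[
 p_0=\sum_{j\le r-2}b_j-\delta b_{r-1},\qquad p_{P-1}=(1+\delta)b_{r-1},
\]
and all other transients zero. All transients are nonnegative on $[0,n_1]$. By
\eqref{eq:rep} and induction on time, so are all $u_k$.

Iterating \eqref{eq:rep} gives $u_0=\sum_{k\ge0}\J^kp_k$, a finite sum at each
time. The term $k=0$ is at most the first term of \eqref{eq:deficit}, because
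$f(n_2)\le\delta n_1/n_2$. The other nonzero terms are, for $l\ge1$,
\[
 \J^{lP-1}p_{P-1}=(1+\delta)b_{lN-1},\qquad
 \J^{lP}p_0\le\sum_{j\le r-2}b_{lN+j}.
\]
The indices on the right are distinct and at least $N-1$, which proves
\eqref{eq:deficit}. The last claim follows from Proposition~\ref{prop:equiv}(c).
\end{proof}

\begin{theorem}[Exact monotone depth]\label{thm:exact}
For all $P,r\ge2$ and $0<\lambda<1$, we have $M_+\ge N-1$. Equality holds if
$\lambda\ge4/5$, and also if $r=2$ and $\lambda\ge1/2$.
\end{theorem}

\begin{proof}
Take $n_1=N-3$ and $n_2=N-2$ in Lemma~\ref{lem:deficit}. The sum in
\eqref{eq:deficit} vanishes, so $M_+\ge N-1$.

Now let $M=N-1$ and $T_k=M-kr$, so that $T_{P-1}=r-1$ and $T_P=-1$. Define
\[
 W_k=\sum_{t=0}^{T_k}g(M-t)u_k(t),\qquad1\le k\le P.
\]
Then $W_1=(\J u_1)(M)$ and $W_P=0$. For $1\le k<P$, let $I_k$ be the value at $M$
of the polynomial of degree less than $r$ that interpolates $u_k$ on
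$[T_k-r+1,T_k]$. Continue $u_k$ beyond $T_k$ by this polynomial and apply
\eqref{eq:taylor}. This gives $I_k=p_k(M)+W_{k+1}$. We sum over $k$ and use
$u_0(M)=p_0(M)+W_1$ together with Lemma~\ref{lem:real}. The result is the
identity
\begin{equation}\label{eq:closure}
 u_0(M)=m\sum_{j<r}b_j(M)+\sum_{k=1}^{P-1}(W_k-I_k).
\end{equation}
As $m=\sum_ku_k(0)$, this is an exact linear closure of depth $N-1$.

It remains to check its signs. For $0\le i<r$, the Lagrange coefficient of
$u_k(T_k-i)$ in $I_k$ has modulus $\prod_{l\ne i}(kr+l)/[i!\,(r-1-i)!]$, where
$0\le l<r$. The coefficient of the same value in $W_k$ is
$\rho^r\binom{kr+i-1}{r-1}$. Their ratio is
\[
 \rho^{-r}\binom{r-1}{i}\prod_{l=0}^{r-1}\frac{kr+l}{kr+l-(r-1-i)}.
\]
This expression is nonincreasing in $k$. At $k=1$ it equals
$\rho^{-r}\binom{2r-1}{r+i}\le(4/\rho)^r$. If $\lambda\ge4/5$, then $\rho\ge4$,
and every coefficient in \eqref{eq:closure} is nonnegative.

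Finally, let $r=2$ and $\rho\ge1$, and assume $y_0,\dots,y_{M-1}\ge0$. Put
$\sigma_k=\Delta u_k(T_k-1)$. Then $\sigma_{P-1}=\Delta u_{P-1}(0)$, and for
$0\le k\le P-2$,
\[
 \sigma_k=\Delta u_k(0)+\rho^2\sum_{t=0}^{T_{k+1}}u_{k+1}(t)
 \ge\Delta u_k(0)+u_{k+1}(T_{k+1})\ge\Delta u_k(0)+\sigma_{k+1}.
\]
Hence $\sigma_0\ge\sum_k\Delta u_k(0)=\rho m\ge0$, and $u_0(M)\ge u_0(M-1)\ge0$.
\end{proof}

In particular, $M_+$ equals $N-1$ for all $\lambda$ slightly below one, and it
drops to $r$ at $\lambda=1$.

\section{Growth law at every Courant number}\label{sec:law}

The function $h(t)=t^t/(t-1)^{t-1}$ increases from $h(1)=1$ and satisfies
$t\le h(t)\le et$. Define $\tau=\tau(\lambda)$ by
\begin{equation}\label{eq:tau}
 h(\tau)=\frac{1-\lambda}{\lambda}\quad\text{if }\lambda<\tfrac12,\qquad
 \tau=1\quad\text{if }\lambda\ge\tfrac12.
\end{equation}
Then $\tau\le1/\lambda$ always, and $1<\tau\le1/\rho$ for $\lambda<1/2$. In the
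latter case, $\tau J$ is roughly the time at which $b_J$ reaches order one.

\begin{lemma}[Arrival time]\label{lem:binom}
Let $\lambda<1/2$, and let $J\ge1$ be an integer. Then
\[
 \sum_{j\ge J}b_j(n)\le e^{n/\tau-J}\quad(0\le n\le\tau J),\qquad
 b_J(\lfloor\tau J\rfloor)\ge\frac1{16J^2}.
\]
\end{lemma}

\begin{proof}
Put $\xi=1/(\tau-1)\ge\rho$. The sum is at most $(\rho/\xi)^J(1+\xi)^n$. By
\eqref{eq:tau}, this equals $(1-1/\tau)^{\tau J-n}$, which gives the first bound.

For real $x\ge J$, let $H(x)=x\log x-J\log J-(x-J)\log(x-J)$. The standard
estimate \cite[Ch.~10, Lemma~7]{MS} gives $\binom dJ\ge e^{H(d)}/\sqrt{8J}$ for
integers $d>J$, and this is trivial for $d=J$. We have $H(\tau J)=-J\log\rho$.
Since $H$ is increasing and concave,
\[
 H(\tau J)-H(\lfloor\tau J\rfloor)\le H(J+1)-H(J)\le\log(2eJ).
\]
The second bound follows from $2e\sqrt8<16$.
\end{proof}

A difference of order $kr$ can amplify a general sequence by $2^{kr}$. When the
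intermediate differences of orders divisible by $r$ are nonnegative, the loss is
much smaller.

\begin{lemma}[Nonnegative differences]\label{lem:hahn}
Let $0\le kr\le T$, and suppose that $\Delta^{jr}f\ge0$ on $[0,T-jr]$ for
$0\le j\le k$. Then
\[
 \max_{[0,T-kr]}\Delta^{kr}f\le e^{2r}(1+T/r)^{4r}\max_{[0,T]}f.
\]
\end{lemma}

\begin{proof}
Let $q_T(n)=\binom{n+r}r\binom{T-n+r}r$. As a polynomial in $n$, it vanishes at
the $r$ integers on either side of $[0,T]$. Let $\nabla$ be the backward
difference. For $T\ge r$, summation by parts therefore has no boundary terms:
\[
 \sum_{n=0}^{T-r}q_{T-r}(n)\Delta^rf(n)
 =(-1)^r\sum_{n=0}^Tf(n)\nabla^rq_{T-r}(n).
\]
We use the elementary inequality
\begin{equation}\label{eq:ratio}
 \binom{a-i}{b-i}\le\Bigl(\frac ba\Bigr)^i\binom ab,
 \qquad0\le i\le b\le a,\quad a\ge1.
\end{equation}
Together with the Leibniz rule, it gives for $0\le n\le T$
\begin{align*}
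 |\nabla^rq_{T-r}(n)|
 &\le\sum_{i=0}^r\binom ri\binom{n+r-i}{r-i}\binom{T-n+i}{i}\\
 &\le\Bigl(\frac r{n+r}+\frac r{T-n+r}\Bigr)^rq_T(n)
 \le\Bigl(\frac{T+2r}{T+r}\Bigr)^rq_T(n).
\end{align*}
The last step uses convexity in $n$. Apply this successively to the nonnegative
sequences $f,\Delta^rf,\dots,\Delta^{(k-1)r}f$, lowering $T$ by $r$ each time.
The factors telescope, and
\[
 \sum_{n=0}^{T-kr}q_{T-kr}(n)\Delta^{kr}f(n)
 \le(1+T/r)^r\sum_{n=0}^Tq_T(n)f(n).
\]
On the left, the terms are nonnegative and $q_{T-kr}\ge1$. On the right,
$q_T\le[e(1+T/r)]^{2r}$, and there are $T+1\le(1+T/r)^r$ terms.
\end{proof}

Consider a violating history with $\lambda\ge1/2$. With $s=1$, \eqref{eq:viol}
gives $u_1\le(4eM/r)^r$ on $[0,M-r]$. Apply Lemma~\ref{lem:hahn} to $f=u_1$ with
$T=M-r$. Since $4e^3<3^5$, we obtain
\begin{equation}\label{eq:upstream}
 u_k(n)\le\rho^{-(k-1)r}(3M/r)^{5r},\qquad k\ge1,\quad0\le n\le M-kr.
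\end{equation}

\begin{theorem}[Growth law]\label{thm:law}
There is an absolute constant $C$ such that, for all $P,r\ge2$ and $0<\lambda<1$,
\[
 |M_+-\tau(\lambda)N|\le C\,\frac r\lambda\log P.
\]
\end{theorem}

\begin{proof}
\emph{The case $\lambda\ge1/2$.} The lower bound is in Theorem~\ref{thm:exact}.
Suppose that $M=N+rX$ is not admissible, where $X\ge0$. Sum \eqref{eq:upstream}
over $1\le k\le P$ at time $n=M-N$. By \eqref{eq:u},
\[
 2^{rX}\le\alpha^{-(M-N)}\le P\,[3(P+X)]^{5r}.
\]
Hence $X\le C\log P$.

\emph{Lower bound for $\lambda<1/2$.} Put
\[
 n_2=\lfloor\tau(N-1-\log4N)\rfloor,\qquad n_1=n_2-\lceil\tau\rceil,
\]
so that $n_1+2\ge\tau(N-2-\log4N)$. Suppose first that $n_1\ge r/\rho$. Then
$b_{r-1}(n_2)\ge(\rho n_2/(r-1))^{r-1}\ge1$. In Lemma~\ref{lem:deficit} we
therefore have $\delta b_{r-1}(n_2)\ge\max\{1,\delta\}\ge(1+\delta)/2$. Moreover,
$(n_2-n_1)/n_2\ge1/N$, and the sum in \eqref{eq:deficit} is at most $1/(4N)$ by
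Lemma~\ref{lem:binom}. Thus $M_+\ge n_1+2$. If instead $n_1<r/\rho$, then
$n_1+2\le r/\lambda$. In both cases,
\[
 M_+\ge\tau N-\lambda^{-1}(r+2+\log4N)\ge\tau N-C\lambda^{-1}r\log P.
\]

\emph{Upper bound for $\lambda<1/2$.} Suppose that $M=\tau N+rX/\lambda$ is not
admissible, where $X\ge2$, and take a violating history. Let
$s=\lceil1/\lambda\rceil$. Then $1\le\lambda s\le3/2$, $M\ge rs$, and
$\alpha^{-s}\le4^{\lambda s}\le8$. The constant of Lemma~\ref{lem:trans}
therefore satisfies
\[
 \Theta\le[16e(P+X)]^r.
\]
Extend each $u_k$ by zero to negative times, and write $*$ for convolution. By
\eqref{eq:rep},
\[
 (g*u_k)(n)\le u_{k-1}(n)+\Theta,\qquad n\le M.
\]
Direct iteration would amplify the errors $\Theta$, so we discard long delays at
each stage. Let $w_0$ be the unit mass at $0$, and put
\[
 D_k=\lfloor\tau kr\rfloor,\qquad
 w_k=(w_{k-1}*g)\,\mathbf 1_{[0,D_k]}.
\]
The $k$-fold convolution of $g$ is $g_k(d)=\rho^{kr}\binom{d-1}{kr-1}$ for
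$d\ge kr$, and zero otherwise. By Lemma~\ref{lem:binom},
\[
 \sum_dw_k(d)\le\sum_{d\le D_k}g_k(d)=b_{kr}(D_k)\le1.
\]
The discarded terms involve $u_k$ only at times before $M$, where it is
nonnegative. Hence $(w_k*u_k)(n)\le(w_{k-1}*u_{k-1})(n)+\Theta$ for $n\le M$.
Starting from \eqref{eq:viol}, we get
\begin{equation}\label{eq:paths}
 (w_k*u_k)(n)\le(k+2)\Theta,\qquad n\le M.
\end{equation}

We next show that little was discarded. Give a sequence of delays
$(d_1,\dots,d_k)$ the weight $\prod_ig(d_i)$. Then $g_k(d)$ is the total weight of
the sequences with sum $d$, and $w_k(d)$ is the weight of those among them for
which every partial sum of the numbers $d_i-\tau r$ is nonpositive. If
$d\le D_k$, every sequence has a cyclic rotation with this property: start just
after a largest partial sum, counting the empty one. Rotation preserves weight,
and each sequence has at most $k$ rotations. Therefore
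\[
 w_k(d)\ge g_k(d)/k,\qquad d\le D_k.
\]

Let $1\le k<P$. The function $g_k$ is nondecreasing and $D_k\le sN$. Its last $s$
values up to $D_k$ thus carry at least the fraction $1/N$ of $b_{kr}(D_k)$. By
Lemma~\ref{lem:binom},
\[
 \sum_{D_k-s<d\le D_k}w_k(d)\ge\frac1{16kN^3}.
\]
Put $n_0=M-s-\lceil\tau N\rceil$, so that $\lambda n_0\ge rX-2>0$. Sum
\eqref{eq:paths} over the times $n=t+d$ with $n_0\le t<n_0+s$ and
$D_k-s<d\le D_k$. There are fewer than $2s$ such times, and all are at most $M$.
We obtain
\[
 \frac1s\sum_{t=n_0}^{n_0+s-1}u_k(t)\le32k(k+2)N^3\Theta\le32P^2N^3\Theta.
\]
By \eqref{eq:viol}, the final bound also holds for $k=0$. We now sum over all
parents and use conservation:
\[
 e^{rX-2}\le\alpha^{-n_0}\le32N^6[16e(P+X)]^r.
\]
Since $\log N\le Cr\log P$, this forces $X\le C\log P$.
\end{proof}

One passage through the periodic domain takes $N/\lambda$ steps. The theorem
therefore has a simple form in physical time.

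\begin{corollary}[Fraction of a full passage]
Uniformly in $r\ge2$ and $0<\lambda<1$,
\[
 \frac{M_+}{N/\lambda}=\lambda\tau(\lambda)+O\Bigl(\frac{\log P}P\Bigr).
\]
The leading term equals $\lambda$ for $\lambda\ge1/2$, equals $2/5$ at
$\lambda=1/5$, and tends to $1/e$ as $\lambda\to0$.
\end{corollary}

\begin{proof}
Divide the estimate of Theorem~\ref{thm:law} by $N/\lambda$. For $\lambda<1/2$ we
have $\lambda\tau=\tau/(1+h(\tau))$. Finally, $h(2)=4$, and $h(t)/t\to e$ as
$t\to\infty$.
\end{proof}

\section{Exact depth above the critical Courant number}\label{sec:critical}

For fixed $\lambda<1/2$, Theorem~\ref{thm:law} gives $M_+>N-1$ for all large $P$.
On the other side of $1/2$, the error term can be removed completely.

\begin{theorem}[Exactness above $\lambda=1/2$]\label{thm:critical}
If $P\ge1100$ and $\frac12+5P^{-1}\log P\le\lambda<1$, then $M_+=N-1$ for every
$r\ge2$.
\end{theorem}

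\begin{proof}
By Theorem~\ref{thm:exact}, it suffices to exclude a violating history with
$M=N-1$. Suppose that one exists. Put $\ell(f)=(\Lag f)(M)$ and
\[
 k_0=\lceil P/2\rceil,\qquad V=\sum_{k=1}^{k_0}u_k,\qquad Y=u_0+V.
\]
Since $\rho\ge1$, \eqref{eq:u} gives
\begin{equation}\label{eq:YV}
 \Delta^rY=\rho^r(V+u_{k_0+1})\ge V\ge0\qquad\text{on }[0,M-1].
\end{equation}

\emph{Step 1: the remaining parents are initially almost empty.} For $k<P$ we
have $M-kr\ge r-1$. Thus \eqref{eq:upstream} applies on $[0,r-1]$, where it gives
\[
 |\alpha^{-n}-Y(n)|=\sum_{k_0<k<P}u_k(n)\le P\rho^{-N/2}(3P)^{5r}.
\]
The functional $\ell$ takes the value $\sum_{j<r}b_j(M)\ge1$ on the sequence
$\alpha^{-n}$. Also $\log\rho\ge4(\lambda-\frac12)$, so $\rho^{P/2}\ge P^{10}$.
By \eqref{eq:poly} with $s=1$,
\begin{equation}\label{eq:ellY}
 \ell(Y)\ge1-\bigl[(3P)^7\rho^{-P/2}\bigr]^r\ge\tfrac12.
\end{equation}

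\emph{Step 2: a damped Taylor formula.} Let $\chi_i(t)$ be the probability of
fewer than $i$ successes in $t$ independent trials with success probability
$1/4$. Put
\[
 T=\lceil N/4\rceil,\qquad\chi=\chi_r,\qquad
 G(t)=\binom{M-1-t}{r-1},\qquad\varphi=\chi G,
\]
and define coefficients $\psi(n)$ by
\[
 \Psi(f):=\ell(f)+\sum_{t=0}^T\varphi(t)\Delta^rf(t)
 =\sum_{n=0}^{T+r}\psi(n)f(n).
\]
By \eqref{eq:taylor}, $f(M)-\Psi(f)$ is a nonnegative combination of the values
$\Delta^rf(t)$, $t\le M-r$. Only times $t\ge r$ occur, because $\chi=1$ on
$[0,r-1]$. Consequently,
\begin{equation}\label{eq:Psi}
 u_0(M)\ge\Psi(u_0),\qquad\psi(n)=0\quad(n<r).
\end{equation}

We have $\Delta\chi_i=(\chi_{i-1}-\chi_i)/4$ and $0\le\chi_i\le\chi$ for
$i\le r$. Hence $|\Delta^j\chi|\le2^{-j}\chi$ and $\chi(t+1)\ge\frac34\chi(t)$.
For $t\le T$ we have $M-1-t\ge N/2$, so \eqref{eq:ratio} gives
$|\Delta^jG(t)|\le(2/P)^jG(t)$. Since $G$ is nonincreasing, the Leibniz rule
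yields, for $r\le n\le T$,
\begin{equation}\label{eq:psi}
 |\psi(n)|=|\Delta^r\varphi(n-r)|
 \le\Bigl(\frac12+\frac2P\Bigr)^r\varphi(n-r)
 \le\Bigl[\frac34\Bigl(1-\frac2P\Bigr)\Bigr]^r\varphi(n-r)\le\varphi(n).
\end{equation}

\emph{Step 3: the cutoff error.} For $T<n\le T+r$ we have
$|\psi(n)|\le2^r\varphi(T-r)$. From $\sum_{j\le r}\binom Nj\le(eP)^r$ we get
\[
 \varphi(T-r)\le(eP)^{2r}(3/4)^{T-r}.
\]
Since $T+r\le M-k_0r$, \eqref{eq:upstream} gives $V(n)\le P(3P)^{5r}$ at these
times. Therefore
\begin{equation}\label{eq:tail}
 \sum_{n=T+1}^{T+r}|\psi(n)|V(n)\le\bigl[(3P)^9(3/4)^{P/4}\bigr]^r\le\tfrac12.
\end{equation}
For the last inequality, note that the logarithm of the bracket is less than
$73-79$ at $P=1100$ and decreases for larger $P$.

By \eqref{eq:YV} and \eqref{eq:ellY}, we have
$\Psi(Y)\ge\frac12+\sum_{t\le T}\varphi(t)V(t)$. By
\eqref{eq:Psi}--\eqref{eq:tail}, the same quantity is an upper bound for
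$\Psi(V)$. Hence $u_0(M)\ge\Psi(Y)-\Psi(V)\ge0$, a contradiction.
\end{proof}

\section{Role of the periodic flux gauge}\label{sec:gauge}

The interface fluxes $\Phi_{K,n}=\lambda(A_\lambda^nx)_{Kr+r-1}$ also satisfy
\eqref{eq:rec}, but their sum over $K$ need not be constant. They contain the
$r-1$ modes that no parent average detects. In \cite{PCD}, removing this gauge
saves $r-1$ coordinates. For monotone closure, it can make the difference between
finite and infinite depth.

\begin{proposition}[No finite monotone depth for fluxes]\label{prop:gauge}
Let $r$ be even and $0<\lambda<1/2$. For every $M\ge1$, some fine state has
$\Phi_{K,n}\ge0$ for all $K$ and all $n<M$, but $\Phi_{0,M}<0$.
\end{proposition}

\begin{proof}
Since $N$ is even, $-S$ preserves the cone of vectors that are nonnegative at odd
indices and nonpositive at even indices. So does
$A_\lambda^{-1}=\alpha^{-1}\sum_{j\ge0}(-\rho S)^j$, where the series converges
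because $\rho<1$. Let $z$ have the entry $-1$ at index $r-2$ and zeros elsewhere,
and put $x=A_\lambda^{-(M-1)}z$. For $n<M$, the state $A_\lambda^nx$ lies in the
cone. Each index $Kr+r-1$ is odd, so these fluxes are nonnegative. However,
$\Phi_{0,M}=\lambda(A_\lambda z)_{r-1}=-\lambda^2$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proofs explain why a local scheme has a global monotone depth. A parent can
conceal a deficit that surfaces late, with size roughly $(1-\lambda)^n$. The
deficit is harmless only when enough inflow is certain to cover it. Conservation
guarantees that mass is present somewhere, but it may lie just downstream, almost
$N$ cells away in the direction of flow. Its contribution after $n$ steps is then
about $\binom nN\lambda^N(1-\lambda)^{n-N}$.

For $\lambda>1/2$ and many parents, this contribution exceeds the deficit as soon
as it is nonzero. The depth is then fixed by the numerical domain of dependence.
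For $\lambda<1/2$, the first arrival is too weak, and balancing the two terms
leads to \eqref{eq:tau}. The upper bounds show that no arrangement of signed
subcell data in the other parents can delay this balance to leading order.

This has a consequence for reduced and learned autoregressive models. A model
that is order preserving by construction, and uses fewer than $N-1$ past vectors
of parent averages, cannot be exact on any open set of fine states. The
conclusion holds for every spatial stencil and every form of nonlinearity.

\subsection{Limitations and future work}

The results concern exact closure for the uniform, periodic, first-order scheme.
By Corollary~\ref{cor:size}, the next-step overshoot decays exponentially in the
number of observed parent crossings, uniformly in $P$. A maximum principle up to
a tolerance can therefore require much less memory. No numerical experiments are
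reported.

The constants $4/5$ and $1100$ have not been optimized. For fixed small $P$,
Theorem~\ref{thm:law} does not identify the leading coefficient as $r\to\infty$.
For $\lambda\le1/2$, it leaves the second-order term open. Our closures may read
every parent, and we have not determined the depth needed with a restricted
spatial stencil.

\section{Conclusions}\label{sec:conc}

In the periodic upwind hierarchy with $0<\lambda<1$, the coarse future is
determined by $r$ observations, but at least $Pr-1$ are needed to confine it to
the observed range. This count is exact on all grids for $\lambda\ge4/5$, and for
each $\lambda>1/2$ when there are sufficiently many parents. Below $1/2$, the
depth is asymptotic to $\tau(\lambda)Pr$ as $P\to\infty$, with $\tau(\lambda)>1$.
Thus an exact closure of the parent averages can be made monotone, but only with
a memory that grows in proportion to the size of the domain.

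\end{document}
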